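# Comparing Profit Reallocation with the Baseline via Cutoffs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When data is resold along a chain, a platform can pass part of each payment to earlier sellers. Ma et al. showed that, for Markovian, positive and homogeneous valuations, every such profit reallocation weakly enlarges every trade event in the threshold equilibrium, relative to the baseline in which each seller keeps her own revenue. Their proof, and its later extension to trees, connects the two mechanisms through a sequence of intermediate ones.

We give a direct proof consisting of one backward induction and one inequality. It describes each offer by the lowest buyer-to-seller valuation ratio at which the offer is accepted. In this variable, a seller under any mechanism maximizes a nonnegative multiple of her baseline revenue plus a nonincreasing term. Ties may be broken by any rule that is independent of the mechanism and commutes with rescaling prices. The original proof uses the second property implicitly, and we show that it cannot be dropped. The argument does not need budget feasibility, and it applies to trees under the corresponding assumptions.

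## 1 Introduction

A buyer of data can refine it and sell the result, so one sale may lead to many others. A seller who receives nothing from these later sales may set a price that cuts them off. Profit reallocation responds by giving her a share of their proceeds.

Ma et al. [1] study this idea in a posted-price game on a chain. Their main result [1, Theorem 4.4] concerns Markovian, positive and homogeneous valuations, and threshold equilibria with a fixed tie-breaking rule. It says that a player who is willing to buy under the baseline mechanism is also willing to buy, at the same valuation profile, under any feasible reallocation.

Their proof has three layers [1, Appendices C.5–C.7]. A scaling lemma, built on three auxiliary lemmas, shows that strategies are linear. A local comparison theorem then changes one player's shares and tracks the effect on her own sale, on earlier trades and on later trades. Finally, a sequence of hybrid mechanisms turns the local comparison into a global one. The extension to trees [2] also combines a local comparison with interpolation. We know of no other proof.

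The local step compares *prices*. A lower price guarantees more trade only if the buyer's willingness to pay is held fixed, so the mechanism has to be changed one player at a time. We compare *cutoffs* instead. The cutoff of an offer is the lowest ratio of buyer's to seller's valuation at which it is accepted, and this has the same meaning under every mechanism. If $Z$ denotes that ratio, the seller chooses her cutoff $z$ to maximize

$$
c\cdot z\Pr[Z\ge z]+\mathbb E\big[bZ\,\mathbf 1\{Z\ge z\}\big].
$$

The mechanism and all downstream play enter only through the two numbers $c,b\ge0$. The baseline has $c>0$ and $b=0$. Since the second term is nonincreasing in $z$, we can compare any mechanism with the baseline without knowing either number.

Two ingredients come from [1]: the linearity of strategies, and the split of a seller's gain into an immediate part and a future part that is nonincreasing in her price. We prove both from the definitions. The cutoff normalization also appears in [1], for sellers with no share in later trades. Our observation is that it works for every seller, which makes the local theorem and the hybrids unnecessary. The closing inequality is the classical revealed-preference argument for monopoly pricing [3, Chapter 1].

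In summary, under the assumptions above and with scale-invariant tie-breaking, we give (1) a cutoff description of the equilibrium (Section 3.1), (2) a direct proof of the main theorem of [1] (Section 3.2), and (3) the same proof on trees (Section 3.3). Appendix A discusses further related work, and Appendix B contains the complete proofs.

## 2 Model

We recall the model of [1].

### 2.1 Sequential Data Trading Game

The players are $0,\dots,n$, and player $i$ privately knows her valuation $v_i$. Write $[n]=\{1,\dots,n\}$ and $\mathbf v=(v_0,\dots,v_n)$.

**Assumption 2.1 (Markovian).** For $i\in[n]$, the conditional distribution function of $v_i$ given $v_0,\dots,v_{i-1}$ is $F_i(\cdot\mid v_{i-1})$.

Player $0$ starts with the data. In trade $i\in[n]$, player $i-1$ posts a price $p_{i-1}\ge0$, and player $i$ accepts ($x_i=1$) or declines ($x_i=0$). The trade takes place when $y_i:=x_1\cdots x_i$ equals $1$.

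### 2.2 Profit Reallocation Mechanism

A *mechanism* is an array $\mathbf t=(t_{ji})_{0\le i<j\le n}$ of nonnegative numbers. When trade $j$ takes place, its buyer pays $p_{j-1}$ and each player $i<j$ receives $t_{ji}p_{j-1}$. The mechanism is *budget feasible* if $\sum_{i<j}t_{ji}\le1$ for every $j$, and *budget balanced* if all these sums equal $1$. The *baseline* has $t_{j,j-1}=1$ and all other entries zero.

### 2.3 Utility and Solution Concept

With $y_0=1$ and $p_{-1}=0$, the utility of player $i$ is

$$
(v_i-p_{i-1})\,y_i+\sum_{j>i}t_{ji}\,p_{j-1}\,y_j .
$$

Social welfare is the sum of the utilities.

The theorem of [1] concerns profiles in which player $i$ accepts exactly when $p_{i-1}\le\tilde s_i(v_i)$, and posts the price $\tilde p_i(v_i)$. Her *gain* from holding the data and posting $p_i=p$, while later players follow the profile, is

$$
g_i(v,p)=v+\mathbb E\Big[\sum_{j>i}t_{ji}\,p_{j-1}\,x_{i+1}\cdots x_j\ \Big|\ v_i=v\Big]. \tag{1}
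$$

**Definition 2.2 (Threshold equilibrium; [1, Equation (9)]).** A profile of real-valued functions $(\tilde{\mathbf p},\tilde{\mathbf s})$ is a *threshold equilibrium* if, for every valuation $v$, we have $\tilde s_n(v)=v$ and

$$
\tilde s_i(v)=\max_{p\ge0}g_i(v,p),\qquad \tilde p_i(v)\in\operatorname*{argmax}_{p\ge0}g_i(v,p)\qquad(0\le i<n).
$$

These conditions express sequential rationality. By Assumption 2.1, the history tells player $i$ nothing about later valuations beyond what $v_i$ does. When the data reaches her, buying and posting $p$ is therefore worth $g_i(v_i,p)-p_{i-1}$, and declining is worth $0$.

The *trade event* of trade $i$ is

$$
E_i=\{\mathbf v:\ \tilde s_i(v_i)\ge\tilde p_{i-1}(v_{i-1})\}.
$$

## 3 Equilibrium Comparison between Profit Reallocation Mechanisms

The main result of this section is Theorem 3.5. It uses the two remaining distributional assumptions of [1].

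**Assumption 3.1 (Positivity).** All valuations are almost surely positive.

**Assumption 3.2 (Homogeneity).** $F_i(\lambda v\mid\lambda w)=F_i(v\mid w)$ for all $i\in[n]$ and $\lambda,v,w>0$.

Valuations accordingly range over $(0,\infty)$. Put $Z_i=v_i/v_{i-1}$. Given the earlier valuations, $Z_i$ has distribution function $F_i(zv_{i-1}\mid v_{i-1})=F_i(z\mid1)$. Hence, given $v_{i-1}=v$, the ratios $Z_i,\dots,Z_n$ are independent and positive, and their laws do not depend on $v$.

A seller may have several optimal prices, so we need a convention for ties.

**Assumption 3.3 (Tie-breaking).** If $A$ is the set of optimal prices of the seller in trade $i$, she posts $\tau_i(A)\in A$. The rule $\tau_i$ is the same under all mechanisms. It is also *scale-invariant*: whenever $\tau_i(A)$ is defined, $\tau_i(\lambda A)=\lambda\tau_i(A)$ for all $\lambda>0$.

Independence of the mechanism is required in [1, Section 4]. Scale invariance is not listed there, but [1, Appendix C.6] uses it when it appeals to tie-breaking to conclude that $\tilde p_i(\lambda v)=\lambda\tilde p_i(v)$. Example 3.7 shows that the theorem is false without it. The rule "post the smallest optimal price", adopted in [2], satisfies Assumption 3.3.

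As in [1], the comparison presupposes that the equilibria exist. Remark B.1 gives a sufficient condition.

### 3.1 Equilibrium Simplification

Each trade is governed by a maximization problem in one variable.

**Lemma 3.4.** *Let Assumptions 2.1 and 3.1–3.3 hold, and consider a threshold equilibrium of a mechanism $\mathbf t$. For each $i\in[n]$ there are constants $a_i\ge1$ and $b_i\ge0$ such that*

$$
G_i(z):=t_{i,i-1}\,a_i\,z\Pr[Z_i\ge z]+\mathbb E\big[b_iZ_i\,\mathbf 1\{Z_i\ge z\}\big] \tag{2}
$$

*is finite for $z\ge0$ and, with $z_i:=\tau_i(\operatorname{argmax}_{z\ge0}G_i)$,*

$$
\tilde s_i(v)=a_iv,\qquad \tilde p_{i-1}(v)=a_iz_iv\qquad(v>0).
$$

*In particular, $E_i=\{\mathbf v: v_i/v_{i-1}\ge z_i\}$.*

Per unit of the buyer's valuation, $a_i$ is the buyer's willingness to pay and $b_i$ is the seller's expected income from later trades. We call $z_i$ the *cutoff* of trade $i$.

### 3.2 Comparison with Baseline Mechanism

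The following is [1, Theorem 4.4] together with its welfare consequence. Budget feasibility is not needed for the inclusion.

**Theorem 3.5.** *Let Assumptions 2.1 and 3.1–3.3 hold. Let $\mathbf t^1$ be the baseline and $\mathbf t^2$ any mechanism, and let $E_i^1$ and $E_i^2$ be the trade events of their threshold equilibria. Then $E_i^1\subseteq E_i^2$ for every $i\in[n]$. If $\mathbf t^2$ is budget balanced, its social welfare is at least that of the baseline at every valuation profile.*

The idea is that a cutoff above the baseline cutoff earns no more immediate revenue and loses some buyers. A seller with a stake in later trades strictly prefers to keep those buyers.

The next example shows why we compare cutoffs: reallocation can raise prices.

**Example 3.6.** Let $n=3$, $v_0=1$ and $Z_1=Z_3=1$, and let $Z_2$ be uniform on $\{1,2\}$. Under the baseline, $a_2=2$ and $a_1=3$, so player $0$ posts $3$. Now split the payment of trade $3$ equally between players $1$ and $2$. Then $a_2=3/2$, $b_2=1/2$ and $a_1=1+G_2(1)=13/4$. Player $0$ posts the higher price $13/4$, although her cutoff is still $1$.

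The second example shows that scale invariance cannot be removed from Assumption 3.3.

**Example 3.7.** Let $n=2$, $v_0=1$ and $Z_2=1$, and let $Z_1$ be uniform on $\{1,2\}$. Under every mechanism, sellers post the optimal price nearest to $5/2$, taking the lower one if two are equally near.

Under the baseline, $\tilde s_1(v)=2v$. The optimal prices of player $0$ are $2$ and $4$, and she posts $2$. Under the feasible mechanism $t_{10}=1$, $t_{21}=1/2$, $t_{20}=0$, we have $\tilde s_1(v)=3v/2$. Her optimal prices are now $3/2$ and $3$, and she posts $3$. The profile $(1,1,1)$, which has probability $1/2$, lies in $E_1^1\setminus E_1^2$.

### 3.3 Extension to Trees

In the model of [2], the players form a finite rooted tree, and each posts a separate price to each of her children. Trade $j$ is the sale to $j$ by her parent. It can take place only if the parent holds the data. A mechanism gives each strict ancestor $i$ of $j$ a share $t_{ji}\ge0$ of the payment, and the baseline gives all of it to the parent.

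The Markov, positivity and homogeneity assumptions now say that $v_j=Z_jv_i$ for each child $j$ of $i$, where the ratios $Z_j$ and the root's valuation are independent and positive.

Suppose $i$ holds the data, has valuation $v$, and offers price $p$ to her child $j$. Let $\gamma_j(v,p)$ be her expected income from trade $j$ and the trades below it. In a threshold equilibrium [2, Equation (12)], her price to $j$ maximizes $\gamma_j(v,\cdot)$, and

$$
\tilde s_i(v)=v+\sum_{j\text{ child of }i}\ \max_{p\ge0}\gamma_j(v,p)<\infty. \tag{3}
$$

Again, $E_j$ is the set of profiles at which $j$ accepts her parent's price. We recover the trade expansion result of [2].

**Theorem 3.8.** *On a finite rooted tree with Markovian, positive and homogeneous valuations, let Assumption 3.3 hold. Then the threshold equilibria of the baseline $\mathbf t^1$ and of any mechanism $\mathbf t^2$ satisfy $E_j^1\subseteq E_j^2$ for every non-root player $j$.*

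## 4 Conclusion and Future Work

With Markovian, positive and homogeneous valuations and scale-invariant tie-breaking, a mechanism affects each cutoff through two nonnegative coefficients. Their signs alone settle the comparison with the baseline, on chains and on trees.

Homogeneity is what makes a buyer's willingness to pay proportional across mechanisms. The experiments in [1, 2] find gains in some models without it, and it would be useful to know which weaker conditions guarantee them.

## Appendix

## A Further Related Work

In (2), income from later trades acts as a negative cost of serving the buyer. Theorem 3.5 is thus a relative of the fact that a monopolist with lower marginal costs charges weakly less [3]. The general theory of such comparisons is due to Topkis [4] and to Milgrom and Shannon [5]. We need only an elementary case, which we prove directly.

Resale has also been studied for a single good moving through a network of privately informed traders [6], and for information whose buyers compete with the original seller [7]. Besides the comparison treated here, [1, 2] give algorithms for computing equilibria, which we do not revisit.

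## B Omitted Proofs

### B.1 Proof of Lemma 3.4

We proceed by backward induction on $i$. The hypothesis is that the thresholds and prices of players $i,\dots,n$ are proportional to their own valuations. It holds for $i=n$, because $\tilde s_n(v)=v$ and player $n$ posts no price. Write $\tilde s_i(v)=a_iv$. All receipts in (1) are nonnegative, so $a_i\ge1$.

Once trade $i$ takes place, the later trades pay player $i-1$ the amount

$$
B=\sum_{j>i}t_{j,i-1}\,p_{j-1}\,x_{i+1}\cdots x_j\ \ge0 .
$$

This is a function of $v_i,\dots,v_n$ that does not involve her own price. Dividing these valuations by $v_i$ divides the prices and thresholds in it by $v_i$ and changes none of the decisions. Hence $B=v_iB'$, where $B'$ depends only on $Z_{i+1},\dots,Z_n$. Put $b_i=\mathbb E[B']$.

Let player $i-1$ have valuation $v$. Every price can be written as $a_ivz$ with $z\ge0$. The buyer's threshold is $a_ivZ_i$, so this price is accepted exactly when $Z_i\ge z$. Since $B'$ is independent of $Z_i$, equation (1) becomes

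$$
g_{i-1}(v,a_ivz)=v+\mathbb E\big[(t_{i,i-1}\,a_ivz+vZ_iB')\,\mathbf 1\{Z_i\ge z\}\big]=v+v\,G_i(z). \tag{4}
$$

The left side is at most $\tilde s_{i-1}(v)<\infty$. So $G_i$ is finite, and taking $z=0$ shows that $b_i$ is finite.

By (4), the set of optimal prices is $a_iv\cdot\operatorname{argmax}G_i$. Assumption 3.3 and Definition 2.2 give

$$
\tilde p_{i-1}(v)=a_iz_iv,\qquad \tilde s_{i-1}(v)=(1+\max G_i)\,v .
$$

Both are proportional to $v$, which completes the induction. ∎

### B.2 Proof of Theorem 3.5

Fix a trade $i$, drop its index, and put $R(z)=z\Pr[Z\ge z]$. By Lemma 3.4, it suffices to show that the two cutoffs satisfy $z^{(2)}\le z^{(1)}$.

Under the baseline, $B=0$, so (2) is a positive multiple of $R$ and $z^{(1)}=\tau(\operatorname{argmax}R)$. Since $Z>0$, we have $R(z^{(1)})>0$. Under $\mathbf t^2$, we have $z^{(2)}=\tau(\operatorname{argmax}G)$, where

$$
G(z)=cR(z)+\mathbb E\big[bZ\,\mathbf 1\{Z\ge z\}\big]\qquad\text{for some }b,c\ge0 .
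$$

**Case $b>0$.** Let $z>z^{(1)}$. Then $\Pr[z^{(1)}\le Z<z]>0$, since otherwise $R(z)=(z/z^{(1)})R(z^{(1)})$ would exceed the maximum of $R$. Therefore

$$
G(z^{(1)})-G(z)=c\big(R(z^{(1)})-R(z)\big)+\mathbb E\big[bZ\,\mathbf 1\{z^{(1)}\le Z<z\}\big]>0 .
$$

So no maximizer of $G$ exceeds $z^{(1)}$.

**Case $b=0$.** If $c>0$, then $G$ and $R$ have the same maximizers, so $z^{(2)}=z^{(1)}$. If $c=0$, the set of maximizers is $A=[0,\infty)$. Then $\tau(A)=\tau(2A)=2\tau(A)$, so $z^{(2)}=0$.

This proves $E_i^1\subseteq E_i^2$. Consequently, at every valuation profile, each $y_i$ is at least as large under $\mathbf t^2$ as under $\mathbf t^1$. Under a budget-balanced mechanism, including the baseline, payments cancel and welfare equals $\sum_{i=0}^n v_iy_i$. The welfare claim follows because every $v_i$ is positive. ∎

**Remark B.1 (Existence).** Suppose that every $Z_i$ has finite mean and that sellers post their smallest optimal price. Then the induction in B.1 also constructs the threshold equilibrium of any mechanism. Indeed, $b_i$ is finite because $B'$ is bounded by a linear combination of products of independent ratios. The function $G_i$ is nonnegative. It is upper semicontinuous, because $\Pr[Z_i\ge z]$ and $\mathbb E[Z_i\mathbf 1\{Z_i\ge z\}]$ are nonincreasing and left-continuous. Finally,

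$$
G_i(z)\le(t_{i,i-1}a_i+b_i)\,\mathbb E\big[Z_i\mathbf 1\{Z_i\ge z\}\big]\to0\qquad(z\to\infty).
$$

So $G_i$ has a smallest maximizer.

### B.3 Proof of Theorem 3.8

Fix either mechanism and induct from the leaves, where $\tilde s_j(v)=v$. Let $j$ be a child of $i$, and suppose that the thresholds and posted prices of $j$ and her descendants are proportional to their own valuations. By (3), $\tilde s_j(v)=a_jv$ with $a_j\ge1$.

Let $B$ be the income of $i$ from the trades strictly below $j$, given that trade $j$ takes place. The rescaling in B.1 gives $B=v_jB'$, where $B'\ge0$ depends only on the ratios strictly below $j$. With $b_j=\mathbb E[B']$, the computation (4) reads

$$
\gamma_j(v,a_jvz)=v\,G_j(z),
$$

where $G_j$ is (2) with the seller's share equal to $t_{ji}$. Hence $i$ offers $j$ the price $a_jz_jv$, where $z_j=\tau_j(\operatorname{argmax}G_j)$. Summing over her children in (3) gives $\tilde s_i(v)=(1+\sum_j\max G_j)\,v$, which completes the induction.

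Thus $E_j=\{\mathbf v: v_j/v_i\ge z_j\}$, and under the baseline $t_{ji}=1$ and $b_j=0$. The comparison of cutoffs in B.2 involves a single trade and uses only these facts, so it applies unchanged. ∎
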